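# The least number of solutions of second-order cone linear complementarity problems for generic right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear complementarity problem over a single second-order cone in $\mathbb R^n$, $n\ge2$, let $\nu(M)$ be the largest number of solutions that the matrix $M$ guarantees for almost every right-hand side. We determine $\nu(M)$ for every real matrix $M$. No monotonicity, $R_0$-property or diagonalizability is assumed. Each eigenvalue of the pencil $(1-t)M-tJ$ in $[0,1]$, where $J=\operatorname{diag}(1,-1,\dots,-1)$, is labelled by two pole orders and the inertia of one symmetric matrix. Then $\nu(M)$ is the value of a matching problem on these labels. For rational data, one can therefore compute $\nu(M)$, and decide whether the solvable right-hand sides are dense, in polynomial time. The number $\nu(M)$ can grow linearly with $n$ while the topological degree is zero. We also determine the corresponding number for every square absolute value equation over a single second-order cone.

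*MSC:* 90C33; 15A22; 15A63

*Keywords:* Second-order cone linear complementarity problem; Number of solutions; Matrix pencil; Absolute value equations

## 1. Introduction

Let $n\ge 2$ and let $\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$ be the second-order cone. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem SOCLCP$(M,q)$ asks for $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

We ask how many solutions are guaranteed by the matrix alone. Put

$$\nu(M):=\max\{k\mid \text{(1) has at least $k$ solutions for almost every } q\}.$$

The number of solutions is a semialgebraic function of $q$. Hence $\nu(M)$ is also the smallest number of solutions that occurs on a nonempty open set of right-hand sides. Exceptional $q$ must be set aside, because solutions can merge. For instance, if $M$ has the $R_0$-property, then by definition $q=0$ has only one solution.

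Earlier work concerns uniqueness and existence. Gowda, Sznajder and Tao [7] introduced the P-property and showed that it gives a solution for every $q$. Yang and Yuan [14] characterized the globally uniquely solvable property through the pencil $M-sJ$. Miao and Chen [10], whose paper is our starting point, sought matrix tests for these two properties and for the associated absolute value equation. On the existence side, Gowda and Sznajder [6] treated special classes of transformations. López, López and Ramírez [9] characterized the transformations with nonempty bounded solution sets within certain larger classes. The rank-one case was settled recently in [11].

The standard lower bound on the number of solutions is the absolute value of the topological degree [3, Chapter 6]. It requires the $R_0$-property and need not be sharp. For the nonnegative orthant, no simple criterion is known even for the existence of one solution for every $q$; see [5,11,12].

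We give an exact formula for $\nu(M)$ that holds for every matrix (Theorems 3.1 and 3.2). The solutions of (1) correspond to the points where a rational curve meets the boundary of $[0,1]\times\mathcal K$. The behavior of this curve near its poles forces a certain number of such points. Our main result is that these local obstructions are the only ones: an open set of right-hand sides attains the resulting bound. The count thus plays the role of a sharp Nielsen root number [2]. It is computable in polynomial time for rational data, and it can be arbitrarily large for matrices of degree zero.

We treat a single cone and make no claim about Cartesian products. Also, without the $R_0$-property, solvability for almost every $q$ is weaker than solvability for every $q$ (Example 3.2), and it is the former that we decide.

Section 2 passes from (1) to a matrix pencil and defines the labels of its eigenvalues. Section 3 proves the formula and draws its consequences. Section 4 applies it to absolute value equations.

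## 2. Preliminaries

Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $[x,y]:=x^TJy$, and write $r^\perp=\{y\mid [r,y]=0\}$. A nonzero vector $x$ is *timelike*, *null* or *spacelike* according as $[x,x]$ is positive, zero or negative. The timelike vectors form $\pm\operatorname{int}\mathcal K$, and $[x,x]\ge0$ holds exactly on $\pm\mathcal K$. We use two elementary facts.

**(K1)** If $x,y\in\mathcal K\setminus\{0\}$, then $[x,y]\ge0$, with equality only if $x$ and $y$ are proportional and null.

**(K2)** If $r\in\mathcal K$ and $[r,y]>0$, then $y+cr\in\operatorname{int}\mathcal K$ for all large $c$, uniformly on compact sets of such $y$.

In particular, if a subspace contains a nonzero $r\in\mathcal K$ but no timelike vector, then it lies in $r^\perp$ and meets $\mathcal K$ only in $\mathbb R_+r$.

Let $z^\pm$ be the projection of $\pm z$ onto $\mathcal K$, so that $z=z^+-z^-$ and $|z|=z^++z^-$. For a pencil $P(t)=(1-t)P_0+tP_1$ of real $n\times n$ matrices, consider the problem of finding $(t,u)$ with

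$$P(t)u=b,\qquad\text{where}\quad \begin{cases}u\in\operatorname{bd}\mathcal K&\text{if }0<t<1,\\ u\in\mathcal K&\text{if }t\in\{0,1\}.\end{cases} \tag{2}$$

Let $\nu(P)$ be the essential infimum, over $b$, of the number of solutions of (2). The following reduction is a form of the one used in [14].

**Lemma 2.1.** *For $b\ne0$, the solutions of (2) correspond bijectively to the solutions $z$ of $P_0z^++P_1Jz^-=b$.*

**Proof.** If $(t,u)$ satisfies the side conditions in (2), then $z=(1-t)u-tJu$ has $z^+=(1-t)u$ and $z^-=tJu$. The values $t=0$ and $t=1$ parametrize $\mathcal K$ and $-\mathcal K$. Any other $z$ has a unique spectral decomposition $z=\mu f-\mu'Jf$, where $\mu,\mu'>0$ and $f\in\operatorname{bd}\mathcal K$ has first coordinate $1/2$. It arises only from $t=\mu'/(\mu+\mu')$ and $u=(\mu+\mu')f$. □

Suppose that $P$ is *regular*, that is, $\det P(t)\not\equiv0$. Let $\Lambda$ be the set of its eigenvalues, the zeros of $\det P$, in $[0,1]$. At $\lambda\in\Lambda$, take the leading terms of two Laurent expansions:

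$$P(t)^{-1}=\frac{R_\lambda}{(t-\lambda)^{d}}+\cdots,\qquad P(t)^{-T}JP(t)^{-1}=\frac{G_\lambda}{(t-\lambda)^{m}}+\cdots, \tag{3}$$

with $R_\lambda\ne0$ and $G_\lambda=G_\lambda^T\ne0$. The range of $R_\lambda$ lies in $\ker P(\lambda)$. Since $P^{-1}=JP^T(P^{-T}JP^{-1})$, we have $1\le d\le m\le2d$.

**Definition 2.1.** An eigenvalue $\lambda\in(0,1)$ is

**(a)** *opening* if $G_\lambda$ has a positive eigenvalue and $m,d$ are not both even;

**(b)** *closing* if $(-1)^mG_\lambda$ has a positive eigenvalue and $m,d$ are not both even;

**(c)** *transparent* if $G_\lambda$ has a positive eigenvalue and $m,d$ are both even;

**(d)** *forcing* if $G_\lambda$ is positive semidefinite, $m$ is even and $d$ is odd.

If $0\in\Lambda$, it is opening when $G_0$ has a positive eigenvalue. If $1\in\Lambda$, it is closing when $(-1)^mG_1$ has a positive eigenvalue. These two points receive no other label.

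An *arc* is an interval $[\lambda,\lambda']$ with $\lambda<\lambda'$ such that $\lambda$ is opening, $\lambda'$ is closing, and all eigenvalues strictly between them are transparent.

A forcing eigenvalue is both opening and closing, and is not transparent. To explain the labels, put $x_b(t)=P(t)^{-1}b$. Call $b$ *generic at $\lambda$* if $R_\lambda b\ne0$ and $b^TG_\lambda b\ne0$.

**Lemma 2.2.** *Let $b$ be generic at $\lambda$. On each side of $\lambda$ and close to it, $x_b$ lies either in $\operatorname{int}\mathcal K$ (state 1) or outside $\mathcal K$ (state 0). The states persist, on a common neighborhood, under small changes of $b$.*

*For $0<\lambda<1$, the pairs (left state, right state) $=(0,1),(1,0),(1,1),(0,0)$ occur for some generic $b$ exactly when $\lambda$ is, respectively, opening, closing, transparent, not forcing. For $\lambda\in\{0,1\}$, state 0 always occurs on the side facing $[0,1]$, and state 1 occurs there exactly when $\lambda$ has a label.*

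**Proof.** Near $\lambda$, the sign of $[x_b,x_b]$ is that of $(b^TG_\lambda b)(t-\lambda)^{-m}$. On a side where it is positive, $R_\lambda b$ is a nonzero element of $\pm\mathcal K$, and $x_b$ lies in the same cone as $(t-\lambda)^{-d}R_\lambda b$. There are three possibilities.

- If $m$ is odd, $x_b$ is timelike on one side and spacelike on the other. It is timelike on the right exactly when $b^TG_\lambda b>0$.
- If $m$ is even and $b^TG_\lambda b<0$, it is spacelike on both sides.
- If $m$ is even and $b^TG_\lambda b>0$, it is timelike on both sides. It lies in the same cone on both sides if $d$ is even, and in opposite cones if $d$ is odd.

The estimates are locally uniform in $b$. Replacing $b$ by $-b$ exchanges $\mathcal K$ and $-\mathcal K$. All assertions follow. □

## 3. The least number of solutions of SOCLCP$(M,q)$

**Theorem 3.1.** *For every regular pencil $P$,*

$$\nu(P)=\min_{\mathcal A}\ \#\{\text{forcing eigenvalues lying on no arc of }\mathcal A\}, \tag{4}$$

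*where $\mathcal A$ ranges over the families, possibly empty, of pairwise disjoint arcs.*

We first normalize the pencil. Choose $c>1$ with $P(c)$ invertible. Then $P(t)=(c-t)P(c)(sI-C)$ for a real matrix $C$, where $s=1/(c-t)$. The substitution is increasing and the scalar factor is positive. So neither the labels nor $\nu$ change if we replace $P$ by $sI-C$ on a compact interval $\mathcal I=[\alpha,\omega]$.

Until Theorem 3.1 is proved, we write $x_b(s)=(sI-C)^{-1}b$ and take $\Lambda\subset\mathcal I$. Let $\Pi_\lambda$ be the spectral projection of $C$ at $\lambda$. The principal part of $x_b$ at $\lambda$ is $x_{\Pi_\lambda b}$. Products involving the holomorphic part have pole order at most $d$. Therefore

$$R_\lambda=R_\lambda\Pi_\lambda,\qquad\text{and}\qquad G_\lambda=\Pi_\lambda^TG_\lambda\Pi_\lambda\ \text{ if }m>d. \tag{5}$$

Call $\lambda$ *causal* if it has an eigenvector in $\mathcal K$. Every labelled eigenvalue is causal, by the proof of Lemma 2.2.

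Fix a family $\mathcal A$ attaining the minimum in (4), and use the following notation.

- $T=\{\tau_1<\dots<\tau_{2p}\}$ is the set of endpoints of its arcs, and $r_i\in\mathcal K$ is an eigenvector for $\tau_i$.
- For real $s\notin T$, $\varepsilon(s)=1$ inside the arcs and $\varepsilon(s)=-1$ outside them.
- $F$ is the set of forcing eigenvalues on no arc, and $\Lambda'=\Lambda\setminus F$.
- $X=\{b\mid \Pi_\lambda b=0\text{ for all }\lambda\in F\}$.

The subspace $X$ is $C$-invariant, and $x_b$ is holomorphic at the points of $F$ when $b\in X$. We call $b\in X$ *good* on an interval $\Delta\subset\mathcal I$ if, for all $s\in\Delta\setminus\Lambda'$,

$$x_b(s)\in\operatorname{int}\mathcal K\ \text{ when }\varepsilon(s)=1,\qquad x_b(s)\notin\mathcal K\ \text{ when }\varepsilon(s)=-1.$$

The plan is to construct a vector that is good on $\mathcal I$, and then to perturb it so that each point of $F$ creates at most one solution.

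The construction rests on a partial fraction identity. If $z(s)=\sum_ik_i/(s-\sigma_i)$ with distinct real $\sigma_i$, and $h_i=\sum_{j\ne i}k_j/(\sigma_i-\sigma_j)$, then

$$[z,z]=\sum_i\frac{[k_i,k_i]}{(s-\sigma_i)^2}+2\sum_i\frac{[k_i,h_i]}{s-\sigma_i},\qquad \sum_i[k_i,h_i]=0. \tag{6}$$

We remove the simple poles by means of a skew-symmetric matrix. A similar device is used for minimal surfaces with planar ends [8].

**Lemma 3.1.** *Let $\sigma_1,\dots,\sigma_N$ be distinct reals and let $a_1,\dots,a_N\in\mathcal K$ be linearly independent. Put $H_{ij}=[a_i,a_j]/(\sigma_i-\sigma_j)$ for $i\neq j$, and $H_{ii}=0$. Then $H$ is singular if and only if $N$ is odd. If $H\beta=0$ and $\beta\ne0$, then every $\beta_i$ is nonzero, and $z(s)=\sum_i\beta_ia_i/(s-\sigma_i)$ lies in $\pm\mathcal K\setminus\{0\}$ and changes cone exactly at the $\sigma_i$.*

**Proof.** A skew-symmetric matrix of odd order is singular. Now let $H\beta=0$ with $\beta\ne0$. Then $[a_i,h_i]=0$ for all $i$, so $[z,z]\ge0$ by (6). By independence, $z$ never vanishes. If $\beta_i=0$, then $z(\sigma_i)=h_i$ is a multiple of $a_i$ by (K1), which contradicts independence. So $z$ changes cone at every $\sigma_i$ and nowhere else. Finally, $sz(s)\to\sum_i\beta_ia_i\ne0$ as $|s|\to\infty$. Thus $z$ lies in opposite cones near $+\infty$ and $-\infty$, and $N$ is odd. □

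From now on, $H$ denotes the invertible matrix belonging to the data $(\tau_i,r_i)$. Let $t$ lie outside the convex hull of $T$ and let $k\in\mathbb R^n$. Define $\beta$ by $(H\beta)_i=-[r_i,k]/(\tau_i-t)$, and put

$$y_{t,k}(s)=k+(s-t)\sum_i\frac{\beta_ir_i}{s-\tau_i},\qquad L_tk=k+\sum_i\beta_ir_i=\lim_{s\to\infty}y_{t,k}(s).$$

Both are linear in $k$ and continuous in $t$. The sums are empty if $p=0$.

**Lemma 3.2.** *If $k\in\mathcal K\setminus\{0\}$, then $-\varepsilon(s)y_{t,k}(s)\in\mathcal K\setminus\{0\}$ for all $s\notin T$. Moreover, $L_t$ is injective.*

**Proof.** Write $y=y_{t,k}$ and apply (6) to $y(s)/(s-t)$. The simple pole terms at the $\tau_i$ vanish by the choice of $\beta$. Hence so does the one at $t$, and

$$[y,y]=[k,k]+(s-t)^2\sum_i\frac{\beta_i^2[r_i,r_i]}{(s-\tau_i)^2}. \tag{7}$$

Let $k\in\operatorname{int}\mathcal K$. Then $y$ is timelike. No $\beta_i$ vanishes, since otherwise $y(\tau_i)$ would be a timelike vector in $r_i^\perp$. So $y$ changes cone exactly on $T$. As $y(t)=k$ and $\varepsilon(t)=-1$, we obtain $-\varepsilon y\in\mathcal K$. By continuity this holds for all $k\in\mathcal K$.

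Polarizing (7) in $k$ gives the following observation. If $k$ satisfies $\beta_i[r_i,r_i]=0$ for all $i$, then $[y_{t,k}(s),y_{t,k'}(s)]=[k,k']$ for all $k'$. For such $k$, each of $y(s)=0$ and $L_tk=0$ implies $k=0$.

If $k\in\mathcal K$ and $y(s)=0$ for some $s\ne t$, every term in (7) vanishes, and the observation applies. If $k$ is arbitrary and $L_tk=0$, then $[y,y]=O(s^{-2})$. The coefficient of $1/s$ in (7) gives $\sum_i\beta_i^2[r_i,r_i](\tau_i-t)=0$. All $\tau_i-t$ have the same sign, so the observation applies again. □

The next lemma handles all causal eigenvalues at once.

**Lemma 3.3.** *Suppose that $X$ contains a timelike vector.*

**(a)** *The vectors of $X$ that are generic at all points of $\Lambda'$ are dense in $X$.*

**(b)** *One of them is good on a closed interval $\Delta_0\subset\mathcal I$ of positive length which is a neighborhood, relative to $\mathcal I$, of every causal point of $\Lambda'$. The endpoints of $\Delta_0$ other than $\alpha,\omega$ can be taken outside $\Lambda$.*

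**Proof.** (a) Let $\lambda\in\Lambda'$. By (5), $R_\lambda$ does not vanish on $X$. Suppose that the quadratic form $G_\lambda$ does. Then $m=d$ by (5). For $b,y\in X$, compare the terms of order $d$ in

$$[x_b(s),y]=b^T(sI-C)^{-T}J(sI-C)^{-1}\,(sI-C)y.$$

This gives $[R_\lambda b,y]=b^TG_\lambda(\lambda I-C)y=0$. Now $R_\lambda b\in X$, and $[\cdot,\cdot]$ is nondegenerate on any subspace containing a timelike vector. Hence $R_\lambda$ vanishes on $X$, a contradiction.

(b) If $\Lambda'$ has no causal point, take a short interval free of eigenvalues and a generic $b\in X$ whose curve is outside $\mathcal K$ there.

Suppose that $\Lambda'$ has exactly one causal point $\lambda$. Then $p=0$ and $\lambda$ is not forcing. If $\lambda$ is an endpoint of $\mathcal I$, or $m$ is odd, or $d$ is even, then for any generic $b\in X$ one of $\pm b$ is good near $\lambda$. Otherwise $m>d$ and $G_\lambda$ has a negative eigenvalue. By (5) some generic $b\in X$ has $b^TG_\lambda b<0$, and this $b$ is good near $\lambda$.

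It remains to treat the case where the smallest and largest causal points of $\Lambda'$ satisfy $\lambda_-<\lambda_+$. We call them the *ends*. Their *inner* sides are those facing $(\lambda_-,\lambda_+)$.

*Step 1: local models.* For each $\lambda\in\Lambda'\cap[\lambda_-,\lambda_+]$, Lemma 2.2 gives a nonempty open set $O_\lambda\subset\mathbb R^n$ of vectors that are generic at $\lambda$ and have the required states on the sides lying in $[\lambda_-,\lambda_+]$. Choose an eigenvector $r_\lambda\in\mathcal K$ at each end not in $T$, and write $r_{\tau_i}=r_i$.

Call an end $\lambda\notin T$ *exceptional* if some vector generic at $\lambda$ has a spacelike curve on the inner side. Its eigenspace is then not a timelike line, so we can and do take $r_\lambda$ null. At an exceptional end we choose $O_\lambda$ to consist of generic vectors $b$ whose curves are spacelike on the inner side and which satisfy

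$$[r_\lambda,x_{\Pi_\lambda b}(s)]\le0\quad\text{on the outer side, close to }\lambda. \tag{8}$$

This is possible for the following reason. The function in (8) is a polynomial in $1/(s-\lambda)$ with coefficients linear in $b$. Unless it vanishes for every $b$, we prescribe the sign of its highest coefficient that is not identically zero. The other requirements are open and invariant under $b\mapsto-b$.

*Step 2: a timelike curve.* The symmetric differences $T\triangle\{\lambda_\pm\}$ have odd cardinality. Apply Lemma 3.1 to each of them with the vectors $r_\lambda$. We obtain curves $z_\pm$, whose signs we choose so that $\varepsilon z_\pm\in\mathcal K$ on $(\lambda_-,\lambda_+)$. Their sum is $x_w$ for a vector $w=\sum_\lambda\beta_\lambda r_\lambda\in X$.

Let $h_\lambda$ be the value at $\lambda$ of the holomorphic part of $x_w$. At points of $T$ other than the ends, $[r_\lambda,h_\lambda]=0$. At an end $\lambda$, exactly one of $z_\pm$ has a pole. The other takes a nonzero value in $\varepsilon\mathcal K$ which is not proportional to $r_\lambda$, where $\varepsilon$ is evaluated on the inner side. Thus $\varepsilon[r_\lambda,h_\lambda]>0$ by (K1). Now (6) yields

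$$[x_w,x_w]=\sum_\lambda\frac{\beta_\lambda^2[r_\lambda,r_\lambda]}{(s-\lambda)^2}+\frac{\gamma}{(s-\lambda_-)(\lambda_+-s)},\qquad\gamma>0. \tag{9}$$

In particular, $\varepsilon x_w\in\operatorname{int}\mathcal K$ on $(\lambda_-,\lambda_+)\setminus T$.

*Step 3: inserting the local models.* Pick $b_\lambda\in O_\lambda$ and put

$$v=\sum_\lambda\Pi_\lambda b_\lambda+\sum_i\xi_ir_i\in X,\qquad g_\lambda=v-b_\lambda.$$

For $\lambda\notin T$, the curve $x_{g_\lambda}$ is holomorphic at $\lambda$. For $\lambda=\tau_i$, it has the form $\xi_ir_i/(s-\tau_i)+h(s)$ with $h$ holomorphic at $\tau_i$. Here $[r_i,h(\tau_i)]$ equals $(H\xi)_i$ plus a number independent of $\xi$. Since $H$ is invertible, we can choose $\xi$ so that all these values are zero.

We claim that $\varepsilon x_{w+\eta g_\lambda}\in\operatorname{int}\mathcal K$ on a fixed punctured neighborhood of $\lambda$ in $[\lambda_-,\lambda_+]$, for all small $\eta\ge0$. This is clear if $\lambda$ is not a pole of $x_w$. Otherwise the curve has the form $\beta r_\lambda/(s-\lambda)+h(s)$. Its Lorentz square is $\beta^2[r_\lambda,r_\lambda]/(s-\lambda)^2+\psi_\eta(s)$, where

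$$\psi_\eta(s)=\frac{2\beta[r_\lambda,h(s)]}{s-\lambda}+[h(s),h(s)].$$

If $\lambda$ is not an end, then $\psi_\eta$ is holomorphic at $\lambda$ by the choice of $\xi$, and $\psi_0(\lambda)>0$ by (9). If $\lambda$ is an end, then $(s-\lambda)\psi_\eta$ is holomorphic at $\lambda$, and $|s-\lambda|\psi_0$ has a positive limit from the inner side. In both cases $\psi_\eta>0$ on a fixed neighborhood of $\lambda$ in $[\lambda_-,\lambda_+]$ for small $\eta$. Continuity in $\eta$ fixes the cone and proves the claim.

Let $v'$ range over a small neighborhood of $v$ in $X$, so that $v'-g_\lambda\in O_\lambda$. Near $\lambda$ we use

$$x_{w+\eta v'}=x_{w+\eta g_\lambda}+\eta\,x_{v'-g_\lambda}.$$

Where $\varepsilon=1$, both terms lie in $\operatorname{int}\mathcal K$. Where $\varepsilon=-1$, the first lies in $-\mathcal K$ and the second lies outside $\mathcal K$, so the sum lies outside $\mathcal K$. Away from $\Lambda'$ we use (9) and compactness. Hence, for one small $\eta>0$, all these vectors $w+\eta v'$ are good on $[\lambda_-,\lambda_+]$. By (a), one of them, say $b_0$, is generic at all points of $\Lambda'$.

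*Step 4: the outer sides.* Let $\lambda$ be an end in the interior of $\mathcal I$. We show that $b_0$ has state 0 on its outer side.

If $\lambda\in T$, the inner state is 1 and $m,d$ are not both even. So the outer state is 0.

If $\lambda\notin T$ is not exceptional, then $x_{b_0}\in-\operatorname{int}\mathcal K$ on the inner side. For odd $m$, the curve is spacelike on the outer side. For even $m$, the matrix $G_\lambda$ is positive semidefinite. Then $d$ is even because $\lambda$ is not forcing, and the curve lies in $-\mathcal K$ on both sides.

If $\lambda$ is exceptional, let $h$ be the holomorphic part of $x_{b_0}$ at $\lambda$. Since $r_\lambda$ is null and $\Pi_\lambda g_\lambda=0$,

$$[r_\lambda,x_{b_0}(s)]=[r_\lambda,h(s)]+\eta\,[r_\lambda,x_{\Pi_\lambda(v'-g_\lambda)}(s)].$$

By Step 2, the first term is negative at $\lambda$ if $\eta$ was taken small enough. By (8), the second is nonpositive on the outer side. Hence $x_{b_0}\notin\mathcal K$ there.

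We may therefore take for $\Delta_0$ a small closed neighborhood of $[\lambda_-,\lambda_+]$ in $\mathcal I$. □

Next we enlarge the interval. Each point at which the curve enters $\mathcal K$ is used to construct a better curve.

**Lemma 3.4.** *If $X$ contains a timelike vector, then some $b\in X$ is good on $\mathcal I$ and generic at all points of $\Lambda'$.*

**Proof.** Take $b_0$ and $\Delta_0$ from Lemma 3.3. Put $\mathcal K_X=\mathcal K\cap X$, and let $\Omega$ be the closure of $\mathcal I\setminus\Delta_0$. We may assume that $\Omega\neq\emptyset$.

For $s\in\Omega$, the kernel of $sI-C$ meets $\mathcal K_X$ only at $0$. So $(sI-C)\mathcal K_X$ is a closed pointed cone. At the one or two points of $\Omega\cap\Delta_0$, this cone does not contain $b_0$. Separation and a partition of unity give linear functionals $\ell_s$ on $X$, continuous in $s\in\Omega$, such that

$$\ell_s((sI-C)k)>0\quad(k\in\mathcal K_X\setminus\{0\}),\qquad \ell_s(b_0)<0\quad(s\in\Omega\cap\Delta_0).$$

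The set $\Omega$ is disjoint from the convex hull of $T$. By Lemma 3.2 and compactness, there is $\delta>0$ with

$$\ell_s\big((sI-C)y_{t,k}(s)\big)\ge\delta\|L_tk\|\qquad(s,t\in\Omega,\ k\in\mathcal K_X). \tag{10}$$

Choose $\rho>0$ such that $\|\ell_s-\ell_{s'}\|<\delta/(\omega-\alpha)$ whenever $s,s'\in\Omega$ and $|s-s'|\le\rho$. Let $\Delta_j$ be the closed $j\rho$-neighborhood of $\Delta_0$ in $\mathcal I$.

We construct nonempty open sets $U_j\subset X$ whose elements are good on $\Delta_0$ and satisfy $\ell_s(b)<0$ for $s\in\Omega\cap\Delta_j$. Such vectors are good on $\Delta_j$. By Lemma 2.2, a small neighborhood of $b_0$ serves as $U_0$. We stop as soon as every element of $U_j$ is good on $\mathcal I$.

Otherwise, there are $b\in U_j$ and $t\in\mathcal I\setminus(\Delta_j\cup\Lambda')$ with $k:=x_b(t)\in\mathcal K_X$. The map $b\mapsto x_b(t)$ is an automorphism of $X$, and $\mathcal K_X$ is the closure of its interior in $X$. After shrinking $U_j$, we therefore have $k\in\mathcal K_X\setminus\{0\}$ for all $b\in U_j$.

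Let $\sigma$ be the sign of $t-s$ for $s\in\Delta_j$, and define $\hat b=\sigma L_tk$. By Lemma 3.2, $b\mapsto\hat b$ is an automorphism of $X$. The resolvent identity $x_k(s)=(x_b(s)-k)/(t-s)$ gives

$$|t-s|\,x_{\hat b}(s)=x_b(s)-y_{t,k}(s)\qquad(s\in\Delta_j\setminus\Lambda'). \tag{11}$$

Since $-\varepsilon y_{t,k}\in\mathcal K$, the vector $\hat b$ is again good on $\Delta_0$. Multiplying (11) by $sI-C$ and using continuity, we obtain

$$|t-s|\,\hat b=b-(sI-C)y_{t,k}(s)\qquad(s\in\Omega\cap\Delta_j).$$

By (10), $\ell_s(\hat b)\le-\delta\|\hat b\|/(\omega-\alpha)$ for these $s$. The choice of $\rho$ then gives $\ell_s(\hat b)<0$ on $\Omega\cap\Delta_{j+1}$. So we may put $U_{j+1}=\{\hat b\mid b\in U_j\}$.

The process stops at the latest when $\Delta_j=\mathcal I$. By Lemma 3.3(a), the last set contains a generic vector. □

**Proof of Theorem 3.1.** "$\ge$" Almost every $b$ is generic at all points of $\Lambda$. By Sard's theorem, almost every $b$ is also a regular value of the map $(s,u)\mapsto(sI-C)u$ on $\mathbb R\times(\operatorname{bd}\mathcal K\setminus\{0\})$. For such $b$, the curve $x_b$ meets $\operatorname{bd}\mathcal K$ transversally.

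Consider the set of $s\in\mathcal I\setminus\Lambda$ with $x_b(s)\in\operatorname{int}\mathcal K$, together with the interior eigenvalues with states $(1,1)$. It is a finite union of intervals with disjoint closures. By Lemma 2.2, those closures whose two endpoints lie in $\Lambda$ form a family of disjoint arcs. Every forcing eigenvalue is an endpoint of one of the intervals. If that interval does not give an arc, its other endpoint $s$ is not in $\Lambda$, and $(s,x_b(s))$ is a solution. Different forcing eigenvalues give different solutions. This proves the lower bound.

"$\le$" We show that a set of right-hand sides of positive measure has at most $|F|$ solutions. Solutions with $s\in\Lambda$ occur only for $b$ in finitely many proper subspaces, so we ignore them.

**Case 1.** *$X$ contains a timelike vector.* Take $b$ from Lemma 3.4. Let $b'$ be generic at all points of $F$, and consider $b+\eta b'$ for small $\eta>0$. By Lemma 2.2 and compactness, there is no solution outside prescribed small neighborhoods of the points of $F$.

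Near $\tau\in F$, the curve $x_b$ is holomorphic and lies outside $\mathcal K$. On one side of $\tau$ we have $x_{b'}\in-\operatorname{int}\mathcal K$, so there is no solution on that side. On the other side $x_{b'}\in\operatorname{int}\mathcal K$. There, $x_b(s)+\eta x_{b'}(s)\in\operatorname{bd}\mathcal K$ holds for exactly one value $\eta=\theta(s)$, which is positive. The function $\theta$ is semialgebraic, so it is constant or strictly monotone close to $\tau$ [13, Chapter 3]. Thus $\tau$ contributes at most one solution for all small $\eta$.

This holds for every $b'$ in a nonempty open set. Hence there is an integer $j$ such that $b+b'/j$ has at most $|F|$ solutions for a set of $b'$ of positive measure.

In the remaining cases $X$ contains no timelike vector. Then $\mathcal A$ is empty, since $r_1+r_2$ would be timelike. By the minimality of $\mathcal A$, *no arc has a forcing endpoint*.

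**Case 2.** *$X\ne\{0\}$ contains no timelike vector.* Then $X\cap\mathcal K$ is either $\{0\}$ or a ray $\mathbb R_+r$ with $X\subset r^\perp$.

We first exclude the possibility that $X=\mathbb Rr$ with eigenvalue $\lambda\in\mathcal I$. In that event $\lambda$ is simple, $d=m=1$, and

$$b^TG_\lambda b=2[\Pi_\lambda b,\ x_{b-\Pi_\lambda b}(\lambda)].$$

This nonzero form changes sign when the component $\Pi_\lambda b$ does, so it is indefinite. All other eigenvalues of $C$ are forcing, and there is at least one because $n\ge2$. A neighboring one bounds an arc together with $\lambda$, a contradiction.

It follows that $D=\bigcup_{s\in\mathcal I}(sI-C)(X\cap\mathcal K)$, a convex cone generated by at most two vectors, is a proper closed subset of $X$. At a noncausal $\lambda\in\Lambda'$ we have $G_\lambda=R_\lambda^TJR_\lambda$, and genericity means only that $R_\lambda b\ne0$. So we can choose $b\in X\setminus D$ generic at all such points. This $b$ is good on $\mathcal I$.

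If $\Lambda'$ has no causal point, the argument of Case 1 applies. Otherwise it has exactly one, say $\lambda_0$, with eigenvector $r$. As $X\subset r^\perp$, the function $[r,x_{b'}(s)]$ depends only on $\sum_{\tau\in F}\Pi_\tau b'$ and is holomorphic at $\lambda_0$. Its value there is a nonzero linear functional of $b'$, because $r^\perp\ne\mathbb R^n$. Restrict $b'$ to the open half-space where this value is negative. Then $[r,x_{b+\eta b'}]=\eta[r,x_{b'}]<0$ on a neighborhood of $\lambda_0$ independent of $\eta$, so there is no solution there. Elsewhere the argument of Case 1 applies unchanged.

**Case 3.** *$X=\{0\}$.* All eigenvalues of $C$ are forcing, and two consecutive ones would bound an arc. So $F=\{\tau\}$ and $C=\tau I+N$ with $N$ nilpotent. Let $r\in\mathcal K$ be an eigenvector, and let $j$ be the largest index with $[r,N^j\,\cdot\,]\ne0$. Then

$$[r,x_b(s)]=\sum_{i=0}^j\frac{[r,N^ib]}{(s-\tau)^{i+1}}.$$

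The functionals $[r,N^i\,\cdot\,]$, $0\le i\le j$, are linearly independent. Choose a generic $b$ whose last coefficient is positive and whose other coefficients are so small that the sum has no zero in $\mathcal I\setminus\{\tau\}$.

Since $\tau$ is forcing, $(s-\tau)x_b(s)\in\operatorname{int}\mathcal K$ near $\tau$. Hence $[r,(s-\tau)x_b(s)]>0$ on all of $\mathcal I\setminus\{\tau\}$. By (K2), for large $c$,

$$(s-\tau)x_{b+cr}(s)=(s-\tau)x_b(s)+cr\in\operatorname{int}\mathcal K\qquad(s\in\mathcal I\setminus\{\tau\}).$$

The same holds for all nearby $b$. The only solution is the one at $s=\omega$. This completes the proof. □

We now return to problem (1).

**Theorem 3.2.** *Let $M\in\mathbb R^{n\times n}$ be arbitrary.*

**(a)** *$\nu(M)$ is given by (4) for the pencil $P(t)=(1-t)M-tJ$.*

**(b)** *The set of $q$ for which (1) is solvable is dense if and only if no family of disjoint arcs covers all forcing eigenvalues.*

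**(c)** *If $M$ is rational, $\nu(M)$ can be computed in time polynomial in the bit size of $M$.*

**(d)** *The values taken by $\nu$ on $\mathbb R^{n\times n}$ are exactly $0,1,\dots,\lceil n/2\rceil$.*

**Proof.** (a) The substitution $z=x-(Mx+q)$ identifies the solutions of (1) with those of $Mz^+-z^-=-q$. The pencil is regular because $P(1)=-J$. Apply Lemma 2.1 and Theorem 3.1.

(b) The unsolvable right-hand sides form a semialgebraic set. Such a set has measure zero exactly when it has empty interior. So density is equivalent to $\nu(M)\ge1$.

(c) The polynomial $\det P(t)$ and the polynomial matrices $E(t)=\operatorname{adj}P(t)$ and $S(t)=E(t)^TJE(t)$ can be computed in polynomial time. The numbers $d$ and $m$ are determined by their orders of vanishing at $\lambda$. The matrix $G_\lambda$ is a positive multiple of the first nonzero derivative $S^{(j)}(\lambda)$. By Descartes' rule, its inertia is determined by the signs of the coefficients of its characteristic polynomial.

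Thus all labels are determined by the signs, at the real zeros of $\det P$, of polynomially many rational polynomials of polynomial degree and bit size. These signs can be found in polynomial time [1, Chapter 10]. Finally, give each arc as weight its number of forcing endpoints. Then (4) asks for a disjoint family of maximal weight among $O(n^2)$ intervals, which dynamic programming finds.

(d) In an optimal family, two uncovered forcing eigenvalues are never consecutive in $\Lambda$, since they would bound a further arc. As $|\Lambda|\le n$, we get $\nu(M)\le\lceil n/2\rceil$.

The eigenvalues $t\in[0,1)$ of $P$ correspond to the eigenvalues $t/(1-t)\ge0$ of $JM$, with the same eigenvectors. For $1\le k\le\lceil n/2\rceil$, take a basis of $k$ timelike and $n-k$ spacelike vectors. Let $JM$ have eigenvalues $1,3,\dots,2k-1$ on the timelike vectors, $2,4,\dots,2k-2$ on $k-1$ of the spacelike ones, and $-1$ on the rest. There are $k$ forcing eigenvalues and no arcs, so $\nu(M)=k$. Finally, $\nu(-J)=0$. □

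Under the $R_0$-property, each positive eigenvalue of $JM$ has an eigenspace without null vectors. That eigenspace is either a timelike line or consists of spacelike vectors and $0$. Call the eigenvalue *spacelike* in the second case.

**Corollary 3.1.** *Let $M$ have the $R_0$-property, and remove from $(0,\infty)$ the spacelike eigenvalues of $JM$. Then $\nu(M)$ is the number of remaining intervals that contain an odd number of eigenvalues of $JM$, counted with algebraic multiplicity.*

**Proof.** At a spacelike eigenvalue, $m=2d$ and $G_\lambda$ is negative semidefinite, so there is no label. The same holds at $t=0$, because $\ker M\cap\mathcal K=\{0\}$. For a timelike eigenline, $d$ is the algebraic multiplicity, $m=2d$, and $G_\lambda$ is positive semidefinite. Such an eigenvalue is forcing for odd $d$ and transparent for even $d$. So the arcs join consecutive forcing eigenvalues in the same interval, and (4) gives the claim. □

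**Example 3.1.** The degree can miss all guaranteed solutions. Let $k$ be even and $n=3k-2$. Let $JM$ have simple eigenvalues $1,3,\dots,2k-1$ with timelike eigenvectors, and eigenvalues $2,4,\dots,2k-2$ with two-dimensional spacelike eigenspaces. For $k=2$ one may take

$$M=\begin{bmatrix}1&0&0&4\\0&-2&0&0\\0&0&-2&0\\0&0&0&-3\end{bmatrix}.$$

Then $M$ has the $R_0$-property and $\nu(M)=k$. An arbitrarily small perturbation turns each double eigenvalue into a nonreal pair. The perturbed matrix has $\nu=0$ by Corollary 3.1, and therefore has degree zero. The degree is locally constant on $R_0$-matrices, so $M$ has degree zero as well. Splitting each double eigenvalue into two close real ones instead gives an open set of matrices with degree zero and $\nu=k$.

**Example 3.2.** Without the $R_0$-property, the Jordan form and the eigenvectors of $JM$ do not determine $\nu(M)$. Let

$$M_\pm=\begin{bmatrix}1&0&1\\0&-1&-1\\ \mp1&\pm1&-1\end{bmatrix},\qquad r=\begin{bmatrix}1\\1\\0\end{bmatrix}.$$

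Each $JM_\pm$ has a single Jordan block, with eigenvalue $1$ and null eigenvector $r$. In both cases $d=3$ and $m=4$, and $G_\lambda$ is a positive multiple of $\pm rr^T$. Hence $\nu(M_+)=1$ and $\nu(M_-)=0$.

Nevertheless, SOCLCP$(M_+,q)$ has no solution for $q=(0,0,-1)^T$. For $s\ne1$, the solution of $(M_+-sJ)u=-q$ satisfies $[u,u]=-(1-s)^{-2}$. For $s=1$, the solutions are $(c-1,c,0)^T$ with $c\in\mathbb R$, and none lies in $\mathcal K$. Finally, $q\notin\mathcal K$.

## 4. Application

Consider the absolute value equation associated with the second-order cone,

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n}. \tag{12}$$

The case $B=-I$ is studied in [10], where it is converted into (1) under the assumption that $1$ is not an eigenvalue of $A$. Because Theorem 3.1 concerns pencils, we need no such assumption.

**Theorem 4.1.** *Let $A,B\in\mathbb R^{n\times n}$ be arbitrary, and put $P(t)=(1-t)(A+B)+t(B-A)J$.*

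**(a)** *If $\det P\equiv0$, then (12) has no solution for $b$ in a nonempty open set.*

**(b)** *Otherwise, let $\nu$ be the minimum in (4). Then (12) has at least $\nu$ solutions for almost every $b$, and exactly $\nu$ solutions for $b$ in a nonempty open set.*

*For rational $A$ and $B$, the number of solutions guaranteed for almost every $b$ can be computed in polynomial time.*

**Proof.** Equation (12) reads $(A+B)x^++(B-A)x^-=b$, so Lemma 2.1 applies. Part (b) follows from Theorem 3.1 and semialgebraicity.

For (a), take a nonzero polynomial vector $f(t)$ of least degree with $f(t)^TP(t)\equiv0$. The coefficient vectors of such a minimal solution are linearly independent [4, Chapter XII, §3]. Hence there is $b_0$ with $f(t)^Tb_0\equiv1$. For $b$ near $b_0$ we have $f(t)^Tb>0$ on $[0,1]$, and $P(t)u=b$ is impossible.

The last assertion follows as in Theorem 3.2(c). □

**Example 4.1.** Let $A=\operatorname{diag}(a,1,\dots,1)$ and $B=-I$, so that $1$ is an eigenvalue of $A$. Then $P(t)=\operatorname{diag}(a-1-2at,\,2t,\dots,2t)$. If $|a|>1$, the eigenvalue $(a-1)/(2a)$ is forcing and the eigenvalue $0$ has no label, so $\nu=1$. If $|a|\le1$, there is no eigenvalue in $(0,1)$, so $\nu=0$. Thus $Ax-|x|=b$ is solvable for almost every $b$ exactly when $|a|>1$.

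## References

[1] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, Berlin, 2006.

[2] R. Brooks, Nielsen root theory, in: Handbook of Topological Fixed Point Theory, Springer, Dordrecht, 2005, pp. 375–431.

[3] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[4] F.R. Gantmacher, The Theory of Matrices, vol. 2, Chelsea, New York, 1959.

[5] K. Ghorbal, C. Kozaily, On covering smooth manifolds with overlapping simplicies: an inductive characterization of Q-matrices, arXiv:2203.12333.

[6] M.S. Gowda, R. Sznajder, Some global uniqueness and solvability results for linear complementarity problems over symmetric cones, SIAM J. Optim. 18 (2007) 461–481.

[7] M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203–232.

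[8] R. Kusner, N. Schmitt, The spinor representation of surfaces in space, arXiv:dg-ga/9610005.

[9] J. López, R. López, H. Ramírez, Linear complementarity problems over symmetric cones: characterization of $Q_b$-transformations and existence results, J. Optim. Theory Appl. 159 (2013) 741–768.

[10] X.-H. Miao, J.-S. Chen, On matrix characterizations for P-property of the linear transformation in second-order cone linear complementarity problems, Linear Algebra Appl. 613 (2021) 271–294.

[11] S. Pratihar, M.S. Gowda, K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.

[12] M. Radons, Generalized Perron roots and solvability of the absolute value equation, arXiv:1912.08157 (later versions with J. Tonelli-Cueto).

[13] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[14] W.H. Yang, X.M. Yuan, The GUS-property of second-order cone linear complementarity problems, Math. Program. 141 (2013) 295–317.
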